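# When Must Clustering of Neural Bandits Visit Nearly Every User?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Clustering of Neural Bandits, each arm splits $n$ users into relative clusters whose rewards are $\gamma$ apart. The M-CNB algorithm of Ban et al. finds a cluster by evaluating all $n$ user-learners and then visits every member. Its authors regard linear clustering time as unavoidable. We show that this depends on how accurate the learners are. We consider frozen linear or linearized learners in the unit ball of $\mathbb R^p$, with errors below $\gamma/(2\nu)$, and require clusters to be handled exactly.

For every $\nu\ge2$ and $\varepsilon>0$, there is a constant gap at which sharing data with a cluster costs $n^{1-\varepsilon}$. This holds unconditionally in two standard range-searching models, even for two clusters of equal size. Under randomized SETH, with a fixed polynomial bound on preprocessing, finding the cluster is similarly hard. Conversely, for every gap there is a constant $\nu_0$, independent of $n$ and $p$, above which sharing costs $O_\gamma(\log n)$. If also $\nu\ge6\sqrt p$, all clusters of an arm can be found in $p\cdot\mathrm{polylog}(n)$ arithmetic operations with near-linear space. For learners with one ReLU unit, the lower bounds hold even at zero error.

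## 1 Introduction

Clustering of bandits lets users with similar preferences share feedback. In the Clustering of Neural Bandits (CNB) problem of Ban et al. [1], similarity depends on the arm. Two users are in the same *relative cluster* if they have the same expected reward on that arm, and different clusters are separated by a gap $\gamma$.

Since clusters change with the arm, M-CNB [1] recomputes them for each candidate. It keeps a learner $f(\cdot;\theta^u)$ for every user and, when serving $u_t$, forms

$$\widehat{\mathcal N}_{u_t}(x)=\Big\{u:\ |f(x;\theta^u)-f(x;\theta^{u_t})|\le\tfrac{\nu-1}{\nu}\gamma\Big\}.\tag{1}$$

Two costs grow with $n$. *Search* evaluates all learners to obtain (1). *Sharing* visits all members of the cluster, for example to append the new observation to their histories. In the largest timing experiment of [1], search is the most expensive component. The authors suggest grouping users into pre-clusters, but describe linear time as inherent to clustering. We study how far either cost can be reduced.

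**Lower bounds.** We allow arbitrary overlapping pre-clusters. For each accuracy $\nu$ and each sufficiently small constant gap, we construct linear learners for which exact sharing costs $n^{1-\varepsilon}$ (Theorem 5.1). The bound is unconditional. It covers unions of polynomially many stored pre-clusters, and also signed sums with bounded coefficients when overlap is charged. The same construction gives a conditional lower bound for search (Theorem 5.2).

**Methodology.** Reversing the quantifiers reverses the answer. Fix the gap and let the linear learners be sufficiently accurate. Without seeing any arm, we build a constant number of families of disjoint cells. Every cluster of every arm is then a signed sum of $O_\gamma(\log n)$ cells (Theorem 5.3). If also $\nu\ge6\sqrt p$, we find all clusters by repeatedly locating two users that the known cells fail to separate (Theorem 5.4).

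**Scope.** The results concern exact clustering with frozen learners. They are not regret bounds, and they do not exclude methods that only sample a cluster. The constants in our upper bounds grow very quickly as $\gamma$ decreases, so we make no practical claim.

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 states the bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Clustering of bandits.** Gentile et al. introduced online clustering of linear bandits [2] and a context-dependent version [3], whose algorithm also scans all users for each arm. Later work weakens the assumptions on contexts [4]. We know of no earlier lower bound on the time needed for the clustering step.

**Range searching and near neighbors.** For linear learners, (1) is a slab query. Our sharing models are versions of the semigroup model [5] and the bounded-coefficient group model [6]. The classical hard instances have no constant gap. With a gap, random projection gives fast near-neighbor queries using space $n^{O(1/\gamma^2)}$ [7]. With near-linear space, optimal hashing schemes have query time polynomial in $n$ [8]. Theorem 5.4 avoids this trade-off by using the tightness of the clusters.

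Rubinstein [9], building on [10], used algebraic geometry codes to prove hardness of near-neighbor search; see also [11]. Our embedding is his, and Theorem 5.2 is a direct adaptation of his reduction. Theorem 5.1 uses that embedding to obtain unconditional bounds.

**Factorization norms.** Sharing is closely related to the exact and approximate $\gamma_2$ norms of a Boolean matrix. The polynomial separations in [12, 13] have an approximate norm that grows with $n$, which corresponds to a vanishing gap. Our instance is a function-field analogue of the integer inner product function [14]. At constant approximate norm, [15] obtains a $2^{\Omega(\sqrt{\log n})}$ separation. We also recall a recent constant-cost point–line incidence construction by Goh and Hatami. We could not consult it, and claim no priority for a polynomial separation as such.

Goh and Hatami [16], following Green and Sanders [17], write a Boolean matrix of bounded $\gamma_2$ norm as a signed sum of polylogarithmically many blocky matrices. Lemma B.3 follows their plan: partition greedily, subtract averages, and track almost-integer values. Here the cells must be computed from the users alone, in time whose exponent does not depend on $\gamma$. The relevant cells must also be found for a new arm without a scan. These are the contributions of Section 4.

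## 3 Problem: Finding and Sharing Relative Clusters

Let $N=\{1,\dots,n\}$ with $n\ge2$. Unless stated otherwise, the learners are linear:

$$f(x;\theta^u)=\langle\theta^u,x\rangle,\qquad \theta^u,x\in\mathbb R^p,\quad\|\theta^u\|,\|x\|\le1.$$

This includes networks linearized at a common initialization, the regime analyzed in [1]. There $x$ is the gradient feature, $\theta^u$ is the displacement from initialization, and the common offset cancels in (1). The gap is measured after scaling both vectors into the unit ball.

**Definition 3.1 (Clustered arm).** Let $0<\gamma\le1$ and $\nu\ge2$. An arm $x$ is *$(\gamma,\nu)$-clustered* if $N$ can be partitioned into clusters $S_i$ with levels $y_i\in[-1,1]$ such that

1. $|y_i-y_{i'}|\ge\gamma$ for $i\ne i'$, and
2. $|f(x;\theta^u)-y_i|<\gamma/(2\nu)$ for all $u\in S_i$.

This is the cluster and gap assumption of [1], together with an error bound on the learners. Predictions within a cluster differ by less than $\gamma/\nu$. Predictions in different clusters differ by more than $\gamma(\nu-1)/\nu$. Hence (1) returns exactly the true cluster. There are at most $1+2/\gamma$ clusters.

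**Definition 3.2 (Sharing scheme).** A sharing scheme for a set of clustered arms is a finite family $\mathcal F$ of subsets of $N$, called *pre-clusters*, with repeats allowed. Its *overlap* $\Delta$ is the largest number of pre-clusters containing one user.

- It has *signed cost* $Q$ if the indicator of every cluster of every arm is a linear combination of at most $Q$ pre-cluster indicators, with coefficients in $[-1,1]$.
- It has *union cost* $Q$ if every such cluster is a union of at most $Q$ pre-clusters.

To use a signed scheme, attach an accumulator to each pre-cluster. Adding an observation to an additive statistic of all cluster members touches $Q$ accumulators. Reading one user's statistic touches $\Delta$. A union scheme supports histories in the same way, since duplicates can be discarded. M-CNB uses singletons, so $\Delta=1$ and $Q$ is the cluster size.

**Notations.** We write $1_S$ for the indicator of $S$ and $\sigma$ for the ReLU function. Subscripts on $O(\cdot)$ list the parameters on which its constant depends. Upper bounds count real arithmetic operations, including square roots. SETH denotes the Strong Exponential Time Hypothesis for randomized algorithms.

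## 4 Proposed Algorithm

Fix $\gamma$ and an integer $2\le q\le1+2/\gamma$ that bounds the number of clusters. The largest such integer is always valid. Set

$$B=\sqrt q\,(2/\gamma)^{q-1},\quad \rho=\frac1{2B},\quad L=\lceil8/\rho^4\rceil,\quad \eta=3^{-L-1},\quad s=\eta\rho,\quad \nu_0=B/\eta.\tag{2}$$

The algorithm has three components: cells, boxes and purity tests.

**Cells.** Lift user $u$ to
$$\phi_u=q^{-1/2}\bigoplus_{i=0}^{q-1}(\theta^u)^{\otimes i},\qquad\|\phi_u\|\le1.$$
The tensors need not be formed. Their Gram matrix has entries $q^{-1}\sum_{i<q}\langle\theta^u,\theta^{u'}\rangle^i$, and factoring it gives an isometric copy in $\mathbb R^n$.

Call a collection of vectors *flat* if its variance in every unit direction is at most $s^2$.

> **Algorithm 1: Build cells**
>
> Initialize residuals $v_u\leftarrow\phi_u$. For each pass $l=1,\dots,L$, set $U\leftarrow\{u:\|v_u\|\ge\rho\}$ and repeat the following until $U$ is empty.
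>
> 1. Choose $u^*\in U$ maximizing the size of $H=\{u\in U:\langle v_u,v_{u^*}\rangle\ge\rho^2/2\}$.
> 2. Use Lemma B.2 to find $H_0\subseteq H$ with flat residuals. Let $z$ be their mean.
> 3. Output the cell $W=\{u\in H_0:\langle v_u-z,z\rangle\ge-\|z\|^2/4\}$.
> 4. Set $v_u\leftarrow v_u-z$ for $u\in W$, and remove $W$ from $U$.

**Boxes.** Number the cells of each pass from 1. The $l$-th *label* of a user is the number of its cell in pass $l$, or 0 if it has none. Users thus become points of $\{0,\dots,2^D-1\}^L$, where $D=\lceil\log_2(n+1)\rceil$. A *box* is the set of users in a product of dyadic intervals. We store all nonempty boxes in a dictionary. Each user lies in $(D+1)^L$ of them.

Suppose at most $\mu$ labels are *marked* on each axis. Cut the axis into the marked singletons and the remaining intervals, and cut each interval into at most $2D$ dyadic pieces. Products of these pieces form the *grid*, a partition of $N$ into at most $(3D(\mu+1))^L$ boxes.

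**Purity tests.** A set of users is *pure* for an arm if it lies in one cluster, and *mixed* otherwise. We build a balanced binary tree on the users of each box. Every node stores the purity test of Lemma B.5.

> **Algorithm 2: Find the clusters of $x$**
>
> 1. Start with no marked labels.
> 2. Test every nonempty box of the current grid.
> 3. If a box is mixed, descend its tree to a mixed node with two pure children. Take one user from each child, mark all labels of both, and return to Step 2.
> 4. Otherwise evaluate one learner from each nonempty box, and group the boxes by rule (1).

## 5 Complexity Analysis

We begin with the lower bound on sharing.

**Theorem 5.1.** For every $\varepsilon\in(0,1)$ and integer $C\ge1$, there is $c>0$ such that the following holds whenever $\nu\ge2$ and $0<\gamma\le\nu^{-c}$. For infinitely many $n$, there are $n$ linear learners in dimension $\mathrm{polylog}(n)$ and a set of $(\gamma,\nu)$-clustered arms, each with two clusters of size $n/2$, for which:

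(a) every scheme with signed cost $Q$ and overlap $\Delta$ has $Q\Delta\ge n^{1-\varepsilon}$;

(b) every scheme with union cost $Q$ and at most $n^C$ pre-clusters has $Q\ge n^{1-\varepsilon}$.

The same clusters are realized with zero error and gap $\gamma/2$ by learners with one hidden ReLU unit and an affine output.

Singletons achieve $Q\Delta=n/2$ on these instances. So M-CNB's member-by-member update is optimal up to a factor $n^\varepsilon$ in both models. The instances meet the cluster-size condition $n/q$ of [1] exactly, with $q=2$.

Search is hard for general algorithms as well.

**Theorem 5.2.** Assume SETH. For every $\varepsilon\in(0,1)$, $C\ge1$ and $\nu\ge2$, there is $\gamma>0$ such that no randomized word-RAM data structure does both of the following:

- preprocess $n$ linear learners in time $O((np)^C)$;
- given a user and a $(\gamma,\nu)$-clustered arm with at most two clusters, return the size of that user's cluster in time $O(n^{1-\varepsilon}p^C)$, with probability at least $2/3$.

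The same holds for learners $\sigma(\langle\theta^u,x\rangle)$ with zero error and gap $\gamma/2$.

In both theorems the gap is chosen after the accuracy. For linear sharing, the next theorem shows that this order is necessary.

**Theorem 5.3.** Fix $\gamma$ and $q$, and let $\nu\ge\nu_0$ as in (2). For any $n$ linear learners in any dimension, the set of all $(\gamma,\nu)$-clustered arms with at most $q$ clusters has:

(a) a scheme with overlap $O_\gamma(1)$ and signed cost $O_\gamma(\log n)$;

(b) a scheme with overlap $O_\gamma(\log^Ln)$ and union cost $O_\gamma(\log^{2L}n)$, in which the unions are disjoint.

For two clusters, $\nu_0=\exp(O(\gamma^{-4}))$. Thus for each small gap, the worst-case value of $Q\Delta$ falls from $n^{1-\varepsilon}$ to $O_\gamma(\log n)$ as $\nu$ increases between two constants. Neither constant depends on $n$ or $p$.

**Theorem 5.4.** In the setting of Theorem 5.3, suppose also that $\nu\ge6\sqrt p$. Let $\delta\in(0,1/2)$ and $\Lambda=O_\gamma(\log^{2L+3}n\cdot\log(1/\delta))$. For each such arm, with probability at least $1-\delta$, Algorithm 2 returns every cluster as a disjoint union of stored boxes in $p\Lambda$ operations.

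The structure occupies $np\Lambda$ space. It is built in $O_\gamma((np)^{c_1}\log(1/\delta))$ operations, where $c_1$ is an absolute constant. For $T$ arms chosen adaptively from earlier outputs, the total failure probability is at most $T\delta$.

The query time is within a polylogarithmic factor of the time needed to read the arm. The output directly supports cluster sizes, uniform sampling of members, and sharing.

There is evidence, though no proof, that the exponent in $\sqrt p$ cannot be lowered. Take $n$ random unit learners and plant an arm with inner product $\gamma$ with one of them. This arm is typically clustered with $\nu$ of order $\gamma\sqrt{p/\log n}$. It is the random near-neighbor instance on which the hashing lower bounds of [8] are based.

## 6 Conclusion

For linear learners, exact sharing over relative clusters costs nearly linear time in the worst case when the accuracy is low relative to the gap. It costs logarithmic time once the accuracy passes a constant determined by the gap. At accuracy of order $\sqrt p$, search also becomes polylogarithmic in $n$. With one ReLU unit, no accuracy suffices.

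Two questions remain open. The sharing threshold for two clusters is located only between $\gamma^{-\Omega(1)}$ and $\exp(O(\gamma^{-4}))$. The cost of search for $\nu_0\le\nu<6\sqrt p$ is also undetermined.

## A Proof Details of Theorems 5.1 and 5.2

Users will be points, and arms will be hyperplanes, over a function field. Incidence can be tested by evaluating at a few random places, which gives a constant gap. Section A.1 builds this embedding. Sections A.2 and A.3 prove the two theorems.

### A.1 Embedding incidences

**Lemma A.1.** Let $\mathbb F=\mathbb F_{256}$ and $m=16^h$ with $h\ge1$. There are a field $\mathbb K\supset\mathbb F$, $\mathbb F$-subspaces $V\subseteq V_2\subset\mathbb K$, and a set $\mathcal P$ indexing $8m$ linear maps $V_2\to\mathbb F$, written $z\mapsto z(P)$, such that:

1. $\dim V=m$ and $\dim V_2\le5m$.
2. For $a,b\in V$, we have $ab\in V_2$ and $(ab)(P)=a(P)b(P)$.
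3. A nonzero element of $V_2$ vanishes on at most half of $\mathcal P$.
4. For some $I\subset\mathcal P$, evaluation $V\to\mathbb F^I$ is a bijection.

Evaluation tables for bases of $V$ and $V_2$ can be computed in time $\mathrm{poly}(m)$.

*Proof.* The $h$-th field $\mathbb K$ of the Garcia–Stichtenoth tower over $\mathbb F_{16^2}$ has genus at most $m$. It has a rational place $P_\infty$ and at least $15m$ other rational places [18]. Its one-point codes are constructible in polynomial time [19].

Take $8m$ of these other places. Let $V_2$ be the Riemann–Roch space of $4mP_\infty$. Its dimension is at most $4m+1$, and its nonzero elements have at most $4m$ zeros. By Riemann's inequality, the space of $2mP_\infty$ has dimension greater than $m$. Let $V$ be an $m$-dimensional subspace of it. Items 1–3 follow. Evaluation on $\mathcal P$ is injective by item 3, which gives item 4. ∎

For $a,b\in V^k$, write $a\cdot b=\sum_ia_ib_i\in V_2$.

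**Lemma A.2.** Fix $k\ge1$, $\nu\ge2$ and $0<\gamma\le\nu^{-16k-2}$. There are vectors $\theta(a)$ for $a\in V^k$ and $x(b,e)$ for $(b,e)\in V^k\times V_2$, in a unit ball of dimension $\mathrm{poly}(m)$, such that

$$\langle\theta(a),x(b,e)\rangle=\frac\gamma2\ \text{ if }a\cdot b=e,\qquad \Big|\langle\theta(a),x(b,e)\rangle+\frac\gamma2\Big|<\frac\gamma{2\nu}\ \text{ otherwise.}$$

There is also a vector $\theta_0$ in the ball with $\langle\theta_0,x(b,e)\rangle=-\gamma/2$ for all $(b,e)$.

*Proof.* Let $t$ be the least even integer with $2^t>2\nu$, and put $\gamma_0=16^{-kt}$. Since $2^t\le8\nu\le\nu^4$, we have $\gamma\le\gamma_0/4$.

Index coordinates by tuples $(P_1,w_1,\dots,P_t,w_t)\in(\mathcal P\times\mathbb F^k)^t$. Define two vectors whose entries are zero except as follows:

- $\bar\theta(a)$ equals $(8m)^{-t/2}$ where $w_i=a(P_i)$ for all $i$.
- $\bar x(b,e)$ equals $\gamma_0(8m)^{-t/2}$ where $w_i\cdot b(P_i)=e(P_i)$ for all $i$.

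Then $\|\bar\theta\|=1$ and $\|\bar x\|^2\le\gamma_0^2\,256^{kt}=1$. Their inner product is $\gamma_0\pi^t$, where $\pi$ is the fraction of $\mathcal P$ on which $a\cdot b-e$ vanishes. Now set

$$\theta(a)=\tfrac12\big(\bar\theta(a),-\tfrac{\gamma_0}2\big),\qquad\theta_0=\tfrac12\big(0,-\tfrac{\gamma_0}2\big),\qquad x(b,e)=\tfrac{2\gamma}{\gamma_0}\big(\bar x(b,e),1\big).$$

These vectors lie in the unit ball, and $\langle\theta(a),x(b,e)\rangle=\gamma(\pi^t-\frac12)$. If $a\cdot b=e$, then $\pi=1$. Otherwise $\pi\le1/2$, so $\pi^t<1/(2\nu)$. ∎

In particular,
$$\sigma(\langle\theta(a),x(b,e)\rangle)=\tfrac\gamma2\,\mathbf 1[a\cdot b=e].\tag{3}$$

### A.2 Main proof of Theorem 5.1

Set
$$j=\lceil11/\varepsilon\rceil,\quad r=(j+1)C+6,\quad k=r(j+1),\quad c=16k+2.$$
Let $m$ be a large power of 16 and let $Z=|V|=256^m$. Then $|V_2|\le Z^5$.

**The users.** An affine $\mathbb K$-subspace of $\mathbb K^k$ of dimension $i$ projects injectively onto some $i$ coordinates. It therefore contains at most $Z^i$ points of $V^k$.

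Choose $A\subset V^k$ of size $Z^j$ such that any $r$ of its elements are linearly independent over $\mathbb K$. This can be done greedily. At each step, the spans of at most $r-1$ earlier points exclude at most $Z^{j(r-1)}Z^{r-1}<Z^k$ candidates.

Create two users for each $a\in A$, with learners $\theta(a)$ and $-\theta(a)$. Thus $n=2Z^j$, the dimension is $\mathrm{polylog}(n)$, and
$$n^{1-\varepsilon}\le2Z^{j-11}.\tag{4}$$

By Lemma A.2, each arm $x(b,e)$ is $(\gamma,\nu)$-clustered with levels $\pm\gamma/2$. The two users of each pair lie in opposite clusters, so both clusters have size $n/2$. By (3), the learners $\sigma(\langle\theta(a),x\rangle)$ and $\gamma/2-\sigma(\langle\theta(a),x\rangle)$ give the same clusters with zero error.

Intersect all clusters and pre-clusters with the users of the first kind, identified with $A$. This increases neither cost nor overlap. The upper cluster becomes
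$$S=\{a\in A:a\cdot b=e\}.$$
Draw $(b,e)$ uniformly from $V^k\times V_2$. Then
$$\mathbb E|S|=|A|/|V_2|\ge Z^{j-5}.\tag{5}$$

**Part (a).** Let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the trace, and define
$$\chi(a)=(-1)^{\mathrm{Tr}\sum_{P\in I}(a\cdot b-e)(P)},\qquad\chi(W)=\sum_{a\in W}\chi(a).$$

The values $b_i(P)$, for $i\le k$ and $P\in I$, are independent and uniform in $\mathbb F$. If $a\ne a'$, some $(a_i-a_i')(P)$ with $P\in I$ is nonzero. Hence $\mathbb E[\chi(a)\chi(a')]=0$, and so $\mathbb E[\chi(W)^2]=|W|$.

Write $1_S=\sum_W\alpha_W1_W$ with at most $Q$ nonzero coefficients, all in $[-1,1]$. Since $\chi=1$ on $S$, the Cauchy–Schwarz inequality gives
$$|S|^2=\Big(\sum_W\alpha_W\chi(W)\Big)^2\le Q\sum_{W\in\mathcal F}\chi(W)^2.$$
Taking expectations and using (5),
$$Z^{2j-10}\le Q\sum_{W\in\mathcal F}|W|\le Q\Delta Z^j.$$
By (4), $Q\Delta\ge n^{1-\varepsilon}$.

**Part (b).** Fix a pre-cluster $W$ with $|W|\ge r$, and fix $e$. The event $W\subseteq S$ imposes $r$ independent $\mathbb K$-linear equations on $b$, so it has probability at most $Z^{-r}$.

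There are at most $n^C\le Z^{(j+1)C}$ pre-clusters. So with probability at least $1-Z^{-6}$, the set $S$ contains no pre-cluster of size $r$ or more. By (5), this event contributes at least $Z^{j-5}-Z^{j-6}\ge Z^{j-5}/2$ to $\mathbb E|S|$.

Some arm therefore has $|S|\ge Z^{j-5}/2$, while every pre-cluster inside $S$ has fewer than $r$ users. This forces $Q\ge Z^{j-5}/(2r)$, which exceeds $n^{1-\varepsilon}$ for large $m$ by (4). ∎

### A.3 Proof of Theorem 5.2

We use the following consequence of SETH [20]. For each $\varepsilon'>0$ there is $c_0$ such that no randomized algorithm decides, in time $O(n_0^{2-\varepsilon'})$, whether two lists of $n_0$ vectors in $\{0,1\}^{c_0\log_2n_0}$ contain an orthogonal pair. Take $\varepsilon'=\varepsilon/(8C)$.

Put $\kappa=\lceil2560c_0C/\varepsilon\rceil$ and $k=2^\kappa$. Let $\gamma\le\nu^{-16k-2}$ be a power of two, so that all entries in Lemma A.2 are dyadic rationals. Let $m$ be the least power of 16 with $\kappa m\ge c_0\log_2n_0$. For large $n_0$,
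$$|V_2|\le2^{40m}\le n_0^{640c_0/\kappa}\le n_0^{\varepsilon/(4C)}.$$

Pad each vector with zeros and cut it into $m$ blocks of $\kappa$ bits, indexed by $I$. Index the coordinates of $V^k$ by $w\in\{0,1\}^\kappa$. Encode a vector $y$ of the first list by $a\in V^k$, and a vector $y'$ of the second by $b\in V^k$, where for $P\in I$
$$a_w(P)=\mathbf 1[y_P=w],\qquad b_w(P)=\mathbf 1[w\text{ and }y'_P\text{ share a }1].$$
Then $y$ and $y'$ are orthogonal exactly when $a\cdot b$ vanishes on $I$.

Suppose the data structure exists. Split the first list into groups of size $\lceil n_0^{1/(2C)}\rceil$. For each group, preprocess its learners $\theta(a)$ together with $\theta_0$.

For each group, each encoded $b$, and each $e\in V_2$ vanishing on $I$, query the arm $x(b,e)$ with user $\theta_0$. Every such arm satisfies the promise. An orthogonal pair exists exactly when some returned cluster omits a user. Majority votes over $O(\log n_0)$ independent copies make all answers correct with high probability.

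Since $p=\mathrm{polylog}(n_0)$, the total time is
$$n_0^{3/2+o(1)}+|V_2|\,n_0^{2-\varepsilon/(2C)+o(1)}=O(n_0^{2-\varepsilon'}),$$
a contradiction. By (3), the same reduction applies to ReLU learners. ∎

## B Proof Details of Theorems 5.3 and 5.4

Section B.1 expresses each cluster through a few cells. Section B.2 shows that a mixed box reveals a new relevant cell, and gives the purity test. Section B.3 combines them. Throughout, arms are $(\gamma,\nu)$-clustered with at most $q$ clusters, and $\nu\ge\nu_0$.

### B.1 Analysis for cells

**Lemma B.1 (Lifting).** For every cluster $S$ of every such arm, there is a vector $\psi$ with $\|\psi\|\le B$ and $|\langle\phi_u,\psi\rangle-1_S(u)|\le\eta$ for all $u$.

*Proof.* Let $y_1$ be the level of $S$, and consider the Lagrange polynomial
$$G(y)=\prod_{i\ne1}\frac{y-y_i}{y_1-y_i}=\sum_{i<q}g_iy^i.$$
It satisfies $\sum_i|g_i|\le(2/\gamma)^{q-1}$. The vector $\psi=\sqrt q\bigoplus_ig_ix^{\otimes i}$ has norm at most $B$, and $\langle\phi_u,\psi\rangle=G(\langle\theta^u,x\rangle)$.

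On $[-1,1]$ we have $|G'|\le(q-1)B\le2B/\gamma$. The error is therefore at most $(2B/\gamma)\cdot\gamma/(2\nu)\le\eta$. ∎

**Lemma B.2 (Flat subsets).** Every nonempty finite collection of vectors in the unit ball has a flat subcollection of relative size at least $g=(s^3/20)^{2/s^2}$. It can be found in $O_s(1)$ times polynomially many operations.

*Proof.* Let $\tau\le1$ be the mean squared distance to the mean. Suppose some unit direction has variance above $s^2$. Partition the vectors by their coordinate in that direction, using at most $5/s$ intervals of length at most $s/2$.

Within each part, the variance in that direction is at most $s^2/4$. In orthogonal directions, conditioning does not increase the average variance. So the weighted average of the parts' total variances is at most $\tau-3s^2/4$.

Let $w$ be the total weight of the parts with total variance at most $\tau-s^2/2$. Then $(1-w)(\tau-s^2/2)\le\tau-3s^2/4$, which gives $w\ge s^2/4$. One such part has weight at least $s^3/20$. Pass to that part and repeat. There are at most $2/s^2$ steps.

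At each step, symmetric elimination applied to $s^2\mathrm{Id}$ minus the covariance either certifies flatness or gives a violating direction. ∎

**Lemma B.3 (Sparse representation).** Algorithm 1 terminates. For every cluster $S$ there are integers $\alpha_W$, indexed by the cells, such that
$$1_S=\sum_W\alpha_W1_W,\qquad|\alpha_W|\le2B.$$
At most $2L(1+\beta^{-1}\ln n)$ of them are nonzero, where $\beta=g\rho^2/4$.

*Proof.* **Residuals shrink.** Assume inductively that all residuals have norm at most 1. In Step 1 we have $u^*\in H$, so $H_0$ is nonempty. Also $\|z\|\ge\langle z,v_{u^*}\rangle\ge\rho^2/2$.

By (2), $s\le\rho^2/16$. By Chebyshev's inequality in the direction of $z$, Step 3 discards at most a fraction $16s^2/\|z\|^2\le1/4$ of $H_0$. Thus every cell is nonempty and every pass ends. For $u\in W$,
$$\|v_u-z\|^2=\|v_u\|^2-\|z\|^2-2\langle v_u-z,z\rangle\le\|v_u\|^2-\rho^4/8.$$
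Every user who enters a pass undergoes this decrease. After $L$ passes, all residuals have norm below $\rho$.

**Values stay close to integers.** Take $\psi$ from Lemma B.1. We claim that before pass $l$, each $\langle v_u,\psi\rangle$ is within $3^{l-1}\eta$ of an integer $\iota_u$. Initially this holds with $\iota_u=1_S(u)$.

Consider a cell $W$ of pass $l$. By flatness and Chebyshev's inequality, at least three quarters of $H_0$ satisfy
$$|\langle v_u-z,\psi\rangle|\le2sB=\eta.$$
At least $|H_0|/2$ of these users lie in $W$. Call them *typical*. For each typical $u$, the number $\langle z,\psi\rangle$ is within $2\cdot3^{l-1}\eta<1/2$ of $\iota_u$. Hence all typical users have the same integer, which we call $\alpha_W$. Since $\|z\|\le1$, we have $|\alpha_W|\le B+1/2\le2B$.

After Step 4, the value of every $u\in W$ is within $3^l\eta$ of $\iota_u-\alpha_W$. This proves the claim.

At the end, $|\langle v_u,\psi\rangle|<\rho B=1/2$ and the error is at most $3^L\eta=1/3$. The final integer is therefore 0. Summing the decrements gives $1_S=\sum_W\alpha_W1_W$.

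**Few coefficients are nonzero.** Fix a pass. Just before a cell is formed, let $E=\{u\in U:\iota_u\ge1\}$, and suppose $E$ is nonempty.

Every $u\in E$ has $\langle v_u,\psi\rangle\ge1/2$, so the mean residual of $E$ has norm at least $\rho$. Hence some $u'\in E$ has average inner product at least $\rho^2$ with the members of $E$. Inner products are at most 1, so at least a fraction $\rho^2/2$ of them are at least $\rho^2/2$. By the choice of $u^*$,
$$|H_0|\ge g|H|\ge g\rho^2|E|/2.$$

If $\alpha_W\ge1$, the typical users belong to $E$. In that case $E$ is nonempty and loses at least $|H_0|/2\ge\beta|E|$ members. The set $E$ never grows during the pass, so this happens at most $1+\beta^{-1}\ln n$ times. Negative coefficients are counted in the same way using $-\psi$. ∎

### B.2 Analysis for search

Fix an arm, and fix the representation from Lemma B.3 for each of its clusters. Call a label *active* if its cell has a nonzero coefficient for some cluster. There are at most
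$$k_0=2qL(1+\beta^{-1}\ln n)=O_\gamma(\log n)$$
active labels.

**Lemma B.4 (Progress).** If two users lie in the same box of the grid but in different clusters, then one of them has an active, unmarked label.

*Proof.* Consider the representation of the first user's cluster, and give label 0 the coefficient 0. The coefficients of the first user's labels sum to 1, and those of the second user sum to 0. On some axis the two coefficients therefore differ. The two labels on that axis are distinct, and at least one is active. They lie in the same piece of the axis, and marked labels form singleton pieces. So both are unmarked. ∎

**Lemma B.5 (Purity test).** Let $\nu\ge6\sqrt p$ and $\delta'\in(0,1/2)$. For any nonempty set $W$ of users, one can compute $O(\log(1/\delta'))$ random vectors in $\mathbb R^p$ in polynomial time, with the following property. For each clustered arm $x$, their inner products with $x$ determine whether $W$ is pure, with error probability at most $\delta'$.

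*Proof.* Fix $u_0\in W$ and let $d_u=\theta^u-\theta^{u_0}$. Approximate John rounding [21] computes, in polynomial time, a probability vector $\lambda$ on $W$ such that $\Sigma=\sum_u\lambda_ud_ud_u^\top$ satisfies
$$\langle d_u,x\rangle^2\le2p\,x^\top\Sigma x\qquad\text{for all }u\in W,\ x\in\mathbb R^p.$$

If $W$ is pure, then $x^\top\Sigma x\le\gamma^2/\nu^2\le\gamma^2/(36p)$. If $W$ is mixed, some $|\langle d_u,x\rangle|$ exceeds $\gamma/2$, so $x^\top\Sigma x\ge\gamma^2/(8p)$.

Store $O(\log(1/\delta'))$ vectors $\sum_u\xi_u\sqrt{\lambda_u}\,d_u$, with independent random signs $\xi_u$. By the Johnson–Lindenstrauss lemma for sign matrices [22], the mean of their squared inner products with $x$ lies between $\frac12x^\top\Sigma x$ and $\frac32x^\top\Sigma x$, with probability at least $1-\delta'$. Comparing this mean with $\gamma^2/(20p)$ separates the two cases. ∎

### B.3 Main proofs

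**Proof of Theorem 5.3.** For (a), take $\lceil2B\rceil$ copies of every cell. The overlap is at most $L\lceil2B\rceil$. By Lemma B.3, each cluster is a sum of at most $4BL(1+\beta^{-1}\ln n)$ copies with coefficients $\pm1$.

For (b), take the nonempty boxes, whose overlap is $(D+1)^L$. Given an arm, mark all its active labels. By Lemma B.4, every box of the resulting grid is pure. The grid has at most $(3D(k_0+1))^L=O_\gamma(\log^{2L}n)$ boxes. ∎

**Proof of Theorem 5.4.** The trees have at most $2n(D+1)^L$ nodes in total. Apply Lemma B.5 at every node, with $\delta'=\delta/(2n(D+1)^L)$. For a fixed arm, all tests are then correct with probability at least $1-\delta$. Assume this event.

Step 3 of Algorithm 2 finds two users from different clusters in one grid box. By Lemma B.4, it marks a new active label. So Step 3 runs at most $k_0$ times, and each axis has at most $2k_0$ marks. When the loop ends, all boxes are pure and Step 4 groups them correctly.

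Each iteration performs $O_\gamma(\log^{2L}n)$ dictionary lookups and tests. Each costs $O_\gamma(p\log(n/\delta))$ operations, which gives the query bound. Every tree node stores one test, which gives the space bound.

Preprocessing consists of factoring one Gram matrix, building at most $Ln$ cells, and building $O_\gamma(n\log^Ln)=O_\gamma(n^2)$ tests. Each task takes polynomial time with an absolute exponent.

Finally, consider $T$ adaptively chosen arms. In an ideal run with exact purity tests, the arms do not depend on the random signs. With probability at least $1-T\delta$, every stored test is correct on all of these arms. On that event, the actual run coincides with the ideal run by induction. ∎
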